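# The Curvature Price of Horizon-Independent Gradient Allocation in Smooth Temporal Logic Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order solver for a Signal Temporal Logic (STL) constraint needs two things from each smoothed extremum. The gradient must keep weight on the critical samples, and it must change slowly when all samples move together. We call the rate of this change, from $\ell_\infty$ to $\ell_1$, the curvature. On $m$ samples, the log-sum-exp has logarithmic curvature but loses its weight as $m$ grows. Sparsemax keeps its weight but has curvature linear in $m$. We determine how much curvature the weight requires. Consider smooth maxima whose gradients are probability vectors, whose error is at most $\varepsilon$, and which give weight at least $\min\{1,\Delta/\gamma\}$ to every set of samples that leads the others by a gap $\Delta$. Their least curvature is, up to absolute constants,

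$$
\frac{\log m}{\varepsilon}+\frac{\log m\,\log\log m}{\gamma}.
$$

The lower bound does not assume convexity. The upper bound comes from an explicit convex operator that is sound, has exact zeros in its gradient, and has curvature at most $8\log(m+1)/\varepsilon$. At every horizon, its weight on the samples within $\Delta$ of the extremum is at least of order $(\Delta/\varepsilon)/\log\log(\varepsilon/\Delta)$ for small $\Delta/\varepsilon$. Among guarantees $w(\Delta)$ with $w(\Delta)/\Delta$ nondecreasing, this order is the best that logarithmic curvature permits. The allocation results concern one extremum node.

## I. Introduction

A solver that repairs a violating trajectory follows the gradient of a smoothed STL robustness for a finite step. The weights that this gradient gives to the time samples decide whether the step acts on the violation. The rate at which the weights change decides how long the step can be. Both are set by the functions that replace the minima and maxima of the specification.

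Consider the manipulator of Damera, Matheu, Baras and Belta [1], which briefly enters a forbidden zone and then waits beside it. They ask that the weight on the violating samples survive an arbitrarily long wait, and they prove that sparsemax achieves this. They also note that, at equal error, the sparsemax gradient has a smaller Euclidean Lipschitz constant than the gradient of the log-sum-exp (LSE). A change in one early torque, however, moves every later sample. The Euclidean length of this displacement grows with the wait even if no sample moves far. The constant that governs the step is therefore the Lipschitz constant from $\ell_\infty$ to $\ell_1$, which we call the curvature.

In this norm the comparison reverses. On $m$ samples the LSE has curvature of order $\log m$, and sparsemax has curvature of order $m$. We ask how much of this increase is forced by horizon-independent allocation.

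For a weight proportional to the gap, the answer is a factor $\log\log m$ over the LSE. Our contributions are as follows.

**1) Horizon-independent allocation at logarithmic curvature.** We mix $O(\log m)$ regularized maxima at dyadic temperatures, with coefficients chosen by a small quadratic program. The resulting ladder operator is sound and has exact zeros in its gradient. Its curvature is of the order of that of the LSE, and its weight on the samples within any $\Delta>0$ of the extremum has a positive lower bound independent of $m$ (Theorem 1).

**2) A matching lower bound.** If the gradient of a function is a probability vector and gives a leading sample weight $\min\{1,\Delta/\gamma\}$, then its curvature is $\Omega(\log m\log\log m/\gamma)$. This holds without convexity, symmetry, or a bound on the error (Theorem 2). It determines the least curvature up to constants (Theorem 3).

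**3) The allocations available at logarithmic curvature.** A guarantee $w(\Delta)$ with $w(\Delta)/\Delta$ nondecreasing can be met for all $m$ with curvature $O(\log m)$ exactly when $w(\Delta)=O(\Delta/\log\log(1/\Delta))$ as $\Delta\to0$ (Corollary 1).

## II. Related Work

Smooth STL robustness has been built from the LSE [3], from sound under-approximations [4], and from sparsemax [1], which rests on the projection and the regularized maximum of [5], [6]. The allocation requirement is due to [1]. The sequel [2] uses the zeros of sparsemax for sparse differentiation. Neither paper determines the curvature that allocation requires.

The trade-off between error and curvature alone is known up to constants. Entropic smoothing gives $\log m/\varepsilon$ [7]. Lower bounds of the same order are proved by Epasto, Mahdian, Mirrokni and Zampetakis [8] and, with a better constant for convex functions, by Samakhoana and Grimmer [9]. The term $\log m/\varepsilon$ in Theorem 3 is this known bound. The shifted entropy used below appears in [9], [10].

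The closest construction is the piecewise linear soft-max of [8], whose authors also note that the Lipschitz constant of sparsemax can grow with the dimension. Their map has a logarithmic Lipschitz constant and, as Remark 2 observes, gives a weight proportional to the gap. It is not the gradient of a function, so it does not define a robustness. Theorem 2 shows that no gradient with values in the simplex has both properties.

The loss of weight on long inputs also occurs in attention layers, where it has been addressed by entropy-dependent temperatures [11] and by entmax [12]. Mixing over a range of learning rates, at the cost of an iterated logarithm, is familiar in online learning [13]. Testing smoothness along dyadic martingales goes back to Pisier [14]. We borrow both ideas. To our knowledge, the quadratic program of Section IV, the recursion over scales of Section V, and the resulting bounds are new.

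## III. Problem Formulation

### A. Smooth extrema and their curvature

Let $m\ge2$ and let $\mathcal S_m$ be the probability simplex in $\mathbb R^m$. We write $\mathbf 1_C$ for the indicator vector of a set $C$, $\log$ for the natural logarithm, and $\lg$ for the binary logarithm.

**Definition 1.** An *averaging function* is a $C^1$ function $f:\mathbb R^m\to\mathbb R$ with $\nabla f(z)\in\mathcal S_m$ for all $z$. It is a *lower maximum with error* $\varepsilon$ if $\max_i z_i-\varepsilon\le f(z)\le\max_i z_i$ for all $z$. Its *curvature* is

$$
\kappa(f)=\sup_{z\ne z'}\frac{\|\nabla f(z)-\nabla f(z')\|_1}{\|z-z'\|_\infty}.
$$

The condition on the gradient says that $f$ is nondecreasing and commutes with adding a constant to all entries. The LSE and sparsemax operators satisfy it. A lower maximum gives the lower minimum $-f(-z)-\varepsilon$, which has the same error and curvature and the gradient $\nabla f(-z)$. We therefore treat maxima only.

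STL robustness is computed by a finite acyclic graph of minima and maxima over predicate values. Placing lower extrema at its nodes gives a sound robustness whose error is at most the largest sum of node errors along a path [1, Section IV-B].

Curvature composes in the same way. If a node applies $f$ to averaging functions $f_u$ of the predicate values, its gradient is $\sum_u\partial_uf\,\nabla f_u$. Each $f_u$ is 1-Lipschitz in $\ell_\infty$, so the node has curvature at most $\kappa(f)+\max_u\kappa(f_u)$.

Suppose further that the gradients of the predicates with respect to the controls have Euclidean norm at most $G_1$ and are $G_2$-Lipschitz. By the same computation, a robustness of curvature $\kappa$ has a $(\kappa G_1^2+G_2)$-Lipschitz gradient in the controls. The dependence on $\kappa$ cannot be removed. With two controls and predicates $z+U_1u+U_2v$, where $\|u\|_\infty,\|v\|_\infty\le1$, the supremum of this Lipschitz constant over $z,u,v$ is at least $\kappa$.

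### B. The allocation requirement

A nonempty proper subset $C$ of the entries *leads by* $\Delta>0$ if $z_i\ge z_j+\Delta$ for all $i\in C$ and $j\notin C$.

**Definition 2.** An averaging function has the *allocation profile* $w$ if $\sum_{i\in C}\partial_if(z)\ge w(\Delta)$ whenever $C$ leads by $\Delta$.

The upper bounds will hold for the smaller quantity

$$
W_f(z,\Delta)=\sum_{i:\ z_i>\max_j z_j-\Delta}\partial_if(z),
$$

which needs no gap. Every set that leads by $\Delta$ contains the entries in this sum.

Sparsemax with parameter $\gamma$ gives $k$ leading entries a weight of at least $\min\{1,k\Delta/\gamma\}$ [1, Section IV-D]. The factor $k$ is not needed for horizon independence, and it is expensive.

**Proposition 1 (Cost of the factor $k$).** *Suppose an averaging function gives weight at least $\min\{1,k\Delta/\gamma\}$ to every set of $k$ entries that leads by $\Delta$, for all $k$ and $\Delta$. Then its curvature is at least $(m-1)/\gamma$.*

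*Proof.* Take disjoint sets $C,C'$ of size $k=\lfloor m/2\rfloor$ and put $\Delta=\gamma/k$. The gradients at $\Delta\mathbf 1_C$ and $\Delta\mathbf 1_{C'}$ are supported on $C$ and $C'$. They are at $\ell_1$ distance 2, while the points are at $\ell_\infty$ distance $\Delta$. ∎

We therefore drop this factor.

**Problem 1.** Determine $K(m,\varepsilon,\gamma)$, the infimum of the curvature over lower maxima on $\mathbb R^m$ with error $\varepsilon$ and allocation profile $\min\{1,\Delta/\gamma\}$. Determine also which profiles are attainable for all $m$ with curvature $O(\log m)$.

## IV. Ladder Lower Extrema

### A. The operators

Put $\Lambda=\log(m+1)$. For a temperature $\tau>0$ define

$$
R(p)=\sum_{i=1}^m\Big(p_i+\frac1m\Big)\log(1+mp_i)-2\log2,\qquad
g_\tau(z)=\max_{p\in\mathcal S_m}\big(p^\top z-\tau R(p)\big),
$$

and let $p_\tau=p_\tau(z)$ be the maximizer.

**Lemma 1 (One temperature).**

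(a) *$0\le R\le\Lambda$ on $\mathcal S_m$. The function $g_\tau$ is a convex lower maximum with error $\tau\Lambda$, gradient $p_\tau$, and curvature at most $2/\tau$.*

(b) *Every maximal entry has weight at least $1/m$. Every entry with $z_i\le\max_jz_j-\tau\Lambda$ has weight zero.*

(c) *$R(p_\tau)$ is nonincreasing in $\tau$, and $R(p_\tau)-R(p_{2\tau})\ge\frac34\|p_\tau-p_{2\tau}\|_1^2$.*

(d) *$\max_iz_i-p_\tau^\top z=\int_0^\tau\big(R(p_\sigma)-R(p_\tau)\big)\,d\sigma\le\tau\Lambda$.*

*Proof.* By Cauchy–Schwarz,

$$
v^\top\nabla^2R(p)v=\sum_i\frac{v_i^2}{p_i+1/m}\ge\frac12\|v\|_1^2 .
$$

So $R$ is $\frac12$-strongly convex in $\ell_1$. Its minimum is 0, at the uniform vector. Its maximum is $(1+1/m)\Lambda-2\log 2\le\Lambda$, at a vertex. The conjugate of a function that is $\alpha$-strongly convex in $\ell_1$ has the maximizer as its gradient, and this gradient is $1/\alpha$-Lipschitz from $\ell_\infty$ to $\ell_1$ [7, Theorem 1]. This proves (a).

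The optimality conditions give $p_{\tau,i}=(e^{(z_i-\theta)/\tau}-1)_+/m$ for a threshold $\theta$. The weights are thus ordered as the entries are, and $p_{\tau,i}\le1$ forces $\theta\ge\max_jz_j-\tau\Lambda$. This proves (b).

For $\sigma<\tau$, add the strong concavity inequalities at the two maximizers to obtain

$$
(\tau-\sigma)\big(R(p_\sigma)-R(p_\tau)\big)\ge\tfrac14(\sigma+\tau)\|p_\sigma-p_\tau\|_1^2 .
$$

This proves (c). Finally, $\partial_\tau g_\tau=-R(p_\tau)$ by Danskin's theorem, and $g_\tau(z)\to\max_iz_i$ as $\tau\to0$. Integrating and using $g_\tau=p_\tau^\top z-\tau R(p_\tau)$ gives (d). ∎

Fix $\varepsilon>0$, and put $n=\lceil\lg m\rceil$ and $\tau_j=2^{-j}\varepsilon/\Lambda$. We abbreviate $g_{\tau_j}$ and $p_{\tau_j}$ by $g_j$ and $p^j$, and we call $j$ a rung of the ladder.

Rung $j$ resolves gaps of size $2^{-j}\varepsilon$, which suggests giving it the coefficient $2^{-j}$. Every rung would then add the same amount to the curvature bound, for a total of order $\log^2m/\varepsilon$. We instead let the coefficients depend on $z$.

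For a probability vector $\nu=(\nu_0,\dots,\nu_n)$, let

$$
N_j=\sum_{i\ge j}\nu_i,\qquad V_j=\sum_{l=1}^j2^lN_l,\qquad c_j=\frac j{j+1},
$$

with $N_j=0$ for $j>n$. Write $N=(N_1,\dots,N_n)$ and define

$$
P(N)=\frac38\sum_{j=1}^\infty4^{-j}V_j^2,\qquad
\Omega(\nu)=P(N)-\sum_{j=1}^n2^{-j}c_jN_j+\omega ,
$$

where the constant $\omega$ makes $\min_\nu\Omega(\nu)=0$. The *ladder maximum* is

$$
Q(z)=\max_{\nu\in\mathcal S_{n+1}}\Big(\sum_{j=0}^n\nu_jg_j(z)-\varepsilon\,\Omega(\nu)\Big).\tag{1}
$$

Since $N_j=2^{-j}V_j-\frac12\,2^{-(j-1)}V_{j-1}$, we have $\|N\|_2^2\le\frac94\sum_j4^{-j}V_j^2$. Hence

$$
P(N)\ge\tfrac16\|N\|_2^2 .\tag{2}
$$

The quadratic form $P$ is therefore $\frac13$-strongly convex, and (1) has a unique maximizer $\nu(z)$. Danskin's theorem gives

$$
\nabla Q(z)=\sum_{j=0}^n\nu_j(z)\,p^j(z).\tag{3}
$$

Evaluating $Q$ takes one sort, $n+1$ threshold computations, and a quadratic program in $n$ variables.

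### B. The optimal coefficients

Let $d_j=\max_iz_i-(p^j)^\top z$ be the deficit of rung $j$. The next lemma says that the cold rungs never carry much mass. It also says that if a rung with a large deficit is used, some mass must lie on colder rungs.

**Lemma 2 (Coefficients).** *The maximizer of (1) satisfies $V_n\le2$. For every $j<n$ with $\nu_j>0$,*

$$
\frac{d_j}{\varepsilon}+\frac{2^{-j-1}}{(j+1)(j+2)}\le4\sum_{l>j}N_l+2^{-n}.\tag{4}
$$

*Proof.* For $j\ge1$, let $\bar R_j\in[0,1]$ be the mean of $R(p_\tau)/\Lambda$ over $\tau\in[\tau_j,\tau_{j-1}]$. Then $g_j-g_{j-1}=\varepsilon2^{-j}\bar R_j$. Put $x_j=\bar R_j+c_j\le2$. Summation by parts turns the objective of (1) into

$$
g_0+\varepsilon\Big(\sum_{j=1}^n2^{-j}x_jN_j-P(N)-\omega\Big).
$$

Differentiating $P$ gives

$$
\frac{\partial P}{\partial N_j}=2^{-j}X_j,\qquad X_j=\sum_{l=1}^n2^lN_l\min\{1,4^{j-l}\}\qquad(1\le j\le n).
$$

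Set $\bar R_0=x_0=X_0=0$. Up to the factor $\varepsilon$, the derivative of the rewritten objective in $\nu_j$ is

$$
\Gamma_j=\sum_{i=1}^j2^{-i}(x_i-X_i).
$$

Optimality on the simplex gives $\Gamma_j=\max_i\Gamma_i$ whenever $\nu_j>0$. In particular $X_j\le x_j$ for every such $j$.

At the largest $j$ with $\nu_j>0$ we have $X_j=V_n$. Hence $V_n\le2$.

Now let $j<n$ and $\nu_j>0$. From $\Gamma_n\le\Gamma_j$ and $X_j\le x_j$,

$$
\sum_{i=j+1}^n2^{-i}(x_i-x_j)\le\sum_{i=j+1}^n2^{-i}(X_i-X_j).\tag{5}
$$

The $N_i$ are nonincreasing, so for $1\le l\le n$,

$$
X_l-X_{l-1}\le\sum_{i\ge l}2^i4^{l-i}N_i\le2^{l+1}N_l .
$$

The right side of (5) is thus at most $\sum_{l>j}2^{1-l}2^{l+1}N_l=4\sum_{l>j}N_l$.

On the left side, the terms $c_i-c_j$ contribute at least $2^{-j-1}/((j+1)(j+2))$. Lemma 1(c) gives $R(p^j)\ge\Lambda\bar R_j$, so Lemma 1(d) yields

$$
\frac{d_j}\varepsilon\le\sum_{i>j}2^{-i}(\bar R_i-\bar R_j)\le\sum_{i=j+1}^n2^{-i}(\bar R_i-\bar R_j)+2^{-n}.
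$$

These three estimates and (5) give (4). ∎

### C. Error, curvature and allocation

**Theorem 1 (Ladder maximum).** *For every $m\ge2$ and $\varepsilon>0$, $Q$ is a convex lower maximum with error $\varepsilon$, and*

$$
\kappa(Q)\le\frac{8\log(m+1)}\varepsilon .
$$

*Every entry at least $\varepsilon$ below the maximum has weight zero. For all $z$ and $0<\Delta<\varepsilon$,*

$$
W_Q(z,\Delta)\ge\max\Big\{\frac1m,\ \frac{\Delta}{200\,\varepsilon\,\lg\lg(8\varepsilon/\Delta)}\Big\}.\tag{6}
$$

*Proof.* $Q$ is a maximum of convex functions. Every $g_j$ has error $\varepsilon$ and $\min\Omega=0$, so $Q$ has error $\varepsilon$. By (3), $\nabla Q\in\mathcal S_m$. The zero weights and the bound $1/m$ follow from (3) and Lemma 1(b).

*Curvature.* Let primes denote values at a second point $z'$. By (3) and summation by parts,

$$
\nabla Q(z)-\nabla Q(z')=\sum_{j=0}^n\nu_j\big(p^j(z)-p^j(z')\big)+\sum_{j=1}^n(N_j-N_j')\big(p^j(z')-p^{j-1}(z')\big).\tag{7}
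$$

Lemma 2 gives $\sum_j2^j\nu_j=1+V_n/2\le2$. By Lemma 1(a), the first sum in (7) has $\ell_1$ norm at most $(4\Lambda/\varepsilon)\|z-z'\|_\infty$.

At every point, the inequalities of Lemma 1(c) telescope to

$$
\sum_{j=1}^n\|p^j-p^{j-1}\|_1^2\le\frac43\Lambda.\tag{8}
$$

The map $D=(g_j-g_{j-1})_{j=1}^n$ is therefore $\sqrt{4\Lambda/3}$-Lipschitz from $\ell_\infty$ to $\ell_2$. The vector $N$ maximizes $N^\top D(z)/\varepsilon-P(N)$, plus a fixed linear term, over a fixed convex set. By (2),

$$
\|N-N'\|_2\le\frac3\varepsilon\|D(z)-D(z')\|_2\le\frac3\varepsilon\sqrt{\frac{4\Lambda}3}\,\|z-z'\|_\infty .
$$

By Cauchy–Schwarz and (8), the second sum in (7) also has $\ell_1$ norm at most $(4\Lambda/\varepsilon)\|z-z'\|_\infty$.

*Allocation.* Put $u=\Delta/\varepsilon$ and $\ell=\lg\lg(8/u)>3/2$. If $u\le4/m$, the bound $1/m$ implies (6). So assume $u>4/m$, which gives $2^{-n}<u/4$.

Call a rung *coarse* if $d_j>\Delta/2$. By Markov's inequality, a rung that is not coarse puts weight at least $1/2$ on the entries counted by $W_Q(z,\Delta)$. If no rung with $\nu_j>0$ is coarse, then $W_Q\ge1/2$ and we are done.

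Otherwise let $j$ be the largest coarse rung with $\nu_j>0$. Then $W_Q\ge N_{j+1}/2$. Lemma 1(d) gives $d_j\le2^{-j}\varepsilon$, so $2^j<2/u$. It follows that $j<n$ and $j+2<\lg(8/u)$.

Let $L=\lceil4+2\lg(j+2)\rceil$, so that $L\le5+2\ell\le6\ell$. From $V_n\le2$ we have $N_l\le2^{1-l}$, and therefore

$$
4\sum_{l>j}N_l\le4LN_{j+1}+2^{3-j-L}\le4LN_{j+1}+\frac{2^{-j-1}}{(j+1)(j+2)} .
$$

Substituting in (4) gives $u/2\le4LN_{j+1}+u/4$. Hence $W_Q\ge u/(32L)\ge u/(192\ell)$. ∎

The ladder extrema thus meet both requirements posed in [1], a lower bound with a known error budget and horizon-independent allocation. Their curvature is of the same order as that of the LSE.

**Remark 1 (Euclidean smoothness).** A horizon-independent Euclidean constant is available at the same time. Let

$$
\widetilde Q(z)=\min_y\Big(Q(y)+\frac{\|z-y\|_2^2}{2\varepsilon}\Big).
$$

This Moreau envelope is a lower maximum with error $3\varepsilon/2$, and its gradient is $1/\varepsilon$-Lipschitz in $\ell_2$. Its conjugate is that of $Q$ plus a convex term, so $\kappa(\widetilde Q)\le\kappa(Q)$.

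Its gradient is $p=\nabla Q(y)$, where $y=z-\varepsilon p$. If $W_{\widetilde Q}(z,\Delta)<\Delta/(2\varepsilon)$, then $\max_iy_i>\max_iz_i-\Delta/2$. Since $y\le z$, every entry counted by $W_Q(y,\Delta/2)$ is then counted by $W_{\widetilde Q}(z,\Delta)$. Thus $W_{\widetilde Q}(z,\Delta)\ge\min\{\Delta/(2\varepsilon),\,W_Q(y,\Delta/2)\}$.

## V. The Least Curvature

We now show that the iterated logarithm in (6) is necessary. The argument raises a group of tied entries while repeatedly discarding a random half of it. Allocation forces the value of the function to grow along this process, and curvature limits the growth. Meanwhile, much smaller gaps inside the surviving half already require curvature of their own. Only the remainder is available to the halving step. That remainder grows linearly with the number of halvings, which produces a harmonic sum.

Throughout Sections V-A to V-C, fix an integer $J\ge64$ and put

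$$
r=J^2,\qquad\eta=2^{-r},\qquad H=\sum_{l=2}^J\frac1l .
$$

### A. Curvature at separated scales

Let $b\ge1$ be an integer and $0<\sigma\le1$. Call a $C^2$ function $g$ on $\mathbb R^{2^b}$ *$(b,\sigma)$-admissible* if, on the cube $[0,\sigma]^{2^b}$,

$$
\nabla g\ge0,\qquad\mathbf 1^\top\nabla g\le J,\qquad\partial_ig(z)\ge z_i-\max_{j\ne i}z_j-\eta\quad\text{for all }i.\tag{9}
$$

Let $\kappa_\sigma(g)$ be the maximum of $u^\top\nabla^2g(z)v$ over $z$ in the cube and $\|u\|_\infty,\|v\|_\infty\le1$. Let $A(b,\sigma)\ge0$ be the infimum of $\kappa_\sigma(g)$ over admissible $g$. Shrinking the cube or fixing surplus coordinates at zero preserves (9). Hence $A$ is nondecreasing in both arguments.

For a $(b,\sigma)$-admissible $g$, write $\kappa=\kappa_\sigma(g)$. For $0\le i\le b$ and $0\le h\le\sigma$, define

$$
F_i(h)=\mathbb E\,g(h\mathbf 1_S)-g(0),
$$

where $S$ is a uniformly random set of $2^{b-i}$ coordinates. Then $F_i\ge0$ and

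$$
\tfrac12h^2-\eta h\le F_i(h)\le J2^{-i}h+\tfrac12\kappa h^2.\tag{10}
$$

For the lower bound, lower all but one coordinate of $S$ to zero and integrate (9) along the remaining one. The upper bound follows from $F_i'(0)\le J2^{-i}$ and $F_i''\le\kappa$.

**Lemma 3 (Halving).** *Let $0\le i\le b-2$ and $0<s\le1/2$, and let $h,\sigma'>0$ with $h+\sigma'\le\sigma$. Then*

$$
F_{i+1}(h)\le F_i(h)-shF_i'(h)+2s^2h^2\big(\kappa-A(b-i-1,\sigma')\big)+4sh\kappa\sigma' .\tag{11}
$$

*Proof.* Split $S$ uniformly at random into halves $S'$ and $S''$. For $y\in[0,\sigma']^{2^{b-i-1}}$, let $\iota y$ be the vector that carries the entries of $y$ on $S'$, in order, and is zero elsewhere. Put $\delta=2sh\le h$ and

$$
\varphi(t,y)=\mathbb E\,g(h\mathbf 1_S-t\mathbf 1_{S''}+\iota y)-g(0),\qquad0\le t\le\delta .
$$

All arguments of $g$ lie in the cube. We have $\varphi(0,0)=F_i(h)$ and $\partial_t\varphi(0,0)=-F_i'(h)/2$. Monotonicity gives $\varphi(\delta,0)\ge F_{i+1}(h)$. It remains to bound, at $y=0$, the Taylor remainder

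$$
E(y)=\varphi(\delta,y)-\varphi(0,y)-\delta\,\partial_t\varphi(0,y).
$$

Let $\theta$ be independent of the sets, with density $2(\delta-t)/\delta^2$ on $[0,\delta]$, and put $Z=h\mathbf 1_S-\theta\mathbf 1_{S''}$. Then

$$
E(y)=\frac{\delta^2}2\,\mathbb E\big[\mathbf 1_{S''}^\top\nabla^2g(Z+\iota y)\mathbf 1_{S''}\big].
$$

The function $\bar g(y)=\mathbb E\,g(Z+\iota y)$ is $(b-i-1,\sigma')$-admissible. Indeed, $|S'|\ge2$ and every coordinate outside $S'$ is at most $h$. So for a coordinate of $S'$, the maximum in (9) is attained within $S'$.

There are therefore fixed $y,u,v$, with $y$ in the small cube and $\|u\|_\infty,\|v\|_\infty\le1$, such that $u^\top\nabla^2\bar g(y)v\ge A(b-i-1,\sigma')$. The sets $S'$ and $S''$ are disjoint, so for either common choice of sign,

$$
(\mathbf 1_{S''}\pm\iota u)^\top\nabla^2g(Z+\iota y)(\mathbf 1_{S''}\pm\iota v)\le\kappa .
$$

Averaging over the sign removes the cross terms. Taking expectations then gives

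$$
E(y)\le\frac{\delta^2}2\big(\kappa-A(b-i-1,\sigma')\big).
$$

Finally, $|\partial_t\varphi(t,y)-\partial_t\varphi(t,0)|\le\kappa\sigma'$ for all $t\in[0,\delta]$. Hence $E(0)\le E(y)+2\delta\kappa\sigma'$, which proves (11). ∎

### B. Averaging over the height

If $g$ were convex, the first two terms on the right of (11) would be at most $F_i((1-s)h)$. An average over $h$ serves the same purpose without convexity. Let $\psi(x)=\frac2\pi\cos^2x$ for $|x|\le\pi/2$ and $\psi(x)=0$ elsewhere. This is an even $C^1$ probability density. Define

$$
M_i(a)=\int F_i(ae^x)\,\psi(x)\,dx .
$$

Since $e^{\pi/2}<5$, only heights below $5a$ enter.

**Lemma 4 (Averaged step).** *Let $0\le i\le b-2$, $0<\xi\le a/4$, $\sigma'>0$ and $5(a+\xi)+\sigma'\le\sigma$. If $B\ge0$ and $B\ge\kappa-A(b-i-1,\sigma')$, then*

$$
M_{i+1}(a+\xi)\le\Big(1+\frac{2\xi^2}{a^2}\Big)M_i(a)+100\,\xi^2B+30\,\xi\kappa\sigma' .\tag{12}
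$$

*Proof.* Put $a'=a+\xi$, $\alpha=\log(a'/a)\le\xi/a\le1/4$, and $s=\tan\alpha\le1.1\,\alpha$. We first show that

$$
\psi(x)+s\psi'(x)\le(1+s^2)\,\psi(x+\alpha)\quad\text{for all }x.\tag{13}
$$

The left side vanishes for $|x|>\pi/2$. For $|x|\le\pi/2$ it is $2/\pi$ times

$$
\cos x\,(\cos x-2s\sin x)\le(\cos x-s\sin x)^2=(1+s^2)\cos^2(x+\alpha).
$$

This proves (13) when $x+\alpha\le\pi/2$. When $x+\alpha>\pi/2$, we have $0\le\cos x<s\sin x$, so the left side of (13) is nonpositive.

Now integrate (11) at $h=a'e^x$ against $\psi$. We have $hF_i'(h)=\frac d{dx}F_i(a'e^x)$. After integration by parts, the first two terms on the right become

$$
\int F_i(a'e^x)\big(\psi(x)+s\psi'(x)\big)\,dx\le(1+s^2)M_i(a),
$$

by (13) and $F_i\ge0$. The other two terms contribute at most $50(sa')^2B+20\,sa'\kappa\sigma'$. The bounds $s^2\le2\xi^2/a^2$ and $sa'\le1.375\,\xi$ give (12). ∎

### C. The recursion over scales

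**Proposition 2.** $A(2J^3,1)\ge J^3H/1600$.

*Proof.* Put $\lambda=H/1600$ and $\sigma_j=J^{-8(2J-j)}$. We prove by induction that

$$
A(jr,\sigma_j)\ge\lambda r(j-J),\qquad j=1,\dots,2J.\tag{14}
$$

The case $j=2J$ is the proposition, and the cases $j\le J$ are trivial.

Let $j>J$ and $b=jr$. Suppose that some $(b,\sigma_j)$-admissible $g$ has $\kappa<\lambda r(j-J)$. Put

$$
q=\sigma_jJ^{-4},\qquad\sigma'=\sigma_{j-1}=qJ^{-4}.
$$

We have $\kappa\le J^3H/1600\le J^4$. We also have $q\ge J^{4-8J}\ge J^4\eta$, because $8\lg J\le J$. Thus

$$
\kappa\sigma'\le q,\qquad J\eta\le q.\tag{15}
$$

*The curvature left to each step.* For $r\le i<Jr$, let $l_i=\lfloor i/r\rfloor+1$. Each value $2,\dots,J$ is taken $r$ times. Since $b-i-1\ge(j-l_i)r\ge1$, the monotonicity of $A$ and the induction hypothesis give

$$
A(b-i-1,\sigma')\ge A\big((j-l_i)r,\sigma_{j-l_i}\big)\ge\lambda r(j-l_i-J).
$$

We may therefore take $B_i=\lambda rl_i$ in Lemma 4.

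*The heights.* Put $a_r=2q$, $\xi_i=q/l_i$ and $a_{i+1}=a_i+\xi_i$. The $\xi_i$ are nonincreasing and at most $q/2$, so $a_i\ge(i-r+4)\xi_i$. The final height is

$$
a_*=a_{Jr}=q(2+rH)\le qJ^3 ,
$$

so $5a_*+\sigma'\le\sigma_j$. Lemma 4 thus applies at every step. Moreover,

$$
\prod_i\Big(1+\frac{2\xi_i^2}{a_i^2}\Big)\le\exp\Big(2\sum_{k\ge4}k^{-2}\Big)\le e^{2/3}<2,
$$

$$
\sum_i\xi_i=qrH,\qquad\sum_i\xi_i^2B_i=\lambda q^2r^2H .
$$

Iterating (12) and using (15) gives

$$
M_{Jr}(a_*)\le2M_r(2q)+\tfrac18q^2r^2H^2+60q^2rH.\tag{16}
$$

*The two ends.* The upper bound in (10), together with (15), gives $M_r(2q)\le(10+50\kappa)q^2$. For the other end, $\int e^{2x}\psi(x)\,dx\ge1$ and $\eta\le q\le a_*/20$. The lower bound in (10) then gives

$$
M_{Jr}(a_*)\ge\tfrac12a_*^2-5\eta a_*\ge\tfrac14a_*^2\ge\tfrac14q^2r^2H^2 .
$$

Insert both estimates in (16) and divide by $q^2r^2H^2$. Since $H\ge1$, we obtain

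$$
\frac18\le\frac{20}{J^4}+\frac1{16J}+\frac{60}{J^2},
$$

which is false for $J\ge64$. This proves (14). ∎

**Theorem 2 (Allocation forces curvature).** *Let $J\ge64$ be an integer, $m\ge2^{2J^3}$ and $\mu\ge1/J$. Let $f$ be an averaging function on $\mathbb R^m$. Suppose that, for every $\Delta\in[1/m,1]$, a single entry that leads by $\Delta$ has weight at least $\mu\Delta$. Then*

$$
\kappa(f)\ge\frac{\mu\,J^3\log(J/2)}{1600}.
$$

*For $J=\lfloor(\frac12\lg m)^{1/3}\rfloor$, the right side is at least $c\,\mu\log m\log\log m$ with an absolute constant $c>0$.*

*Proof.* Convolve $f/\mu$ with a smooth probability density supported in $[-\eta/4,\eta/4]^m$. Then fix all but $2^{2J^3}$ coordinates at zero, and call the result $g$. It satisfies the first two conditions of (9), and $\kappa_1(g)\le\kappa(f)/\mu$.

For the third condition, let $z$ lie in the unit cube and put $\Delta=z_i-\max_{j\ne i}z_j$. If $\Delta\le\eta$, the condition follows from $\nabla g\ge0$. Otherwise entry $i$ leads by $\Delta-\eta/2\in[1/m,1]$ at every point used in the convolution. Hence $\partial_ig(z)\ge\Delta-\eta/2$.

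Thus $g$ is $(2J^3,1)$-admissible. Proposition 2 and $H\ge\log(J/2)$ finish the proof. ∎

### D. The price of allocation

**Theorem 3 (Least curvature).** *There are absolute constants $c,C>0$ such that, for all $m\ge3$ and $\varepsilon,\gamma>0$,*

$$
c\,\log m\Big(\frac1\varepsilon+\frac{\log\log m}\gamma\Big)\le K(m,\varepsilon,\gamma)\le C\,\log m\Big(\frac1\varepsilon+\frac{\log\log m}\gamma\Big).
$$

*The upper bound is met by a ladder maximum.*

*Proof.* For the upper bound, take the ladder maximum with error

$$
\varepsilon'=\min\Big\{\varepsilon,\ \frac\gamma{200\lg\lg(8m)}\Big\}.
$$

For $\Delta\ge\varepsilon'$ the weight is 1. For $\varepsilon'/m\le\Delta<\varepsilon'$, the second term of (6) is at least $\Delta/\gamma$. For $\Delta<\varepsilon'/m$, the first term is. The curvature is at most $8\log(m+1)/\varepsilon'$.

For the lower bound, let $f$ be feasible in Problem 1. The function $f(\gamma\,\cdot)/\gamma$ has profile $\min\{1,\Delta\}$ and curvature $\gamma\kappa(f)$. For $m\ge2^{2\cdot64^3}$, Theorem 2 with $\mu=1$ gives the term in $\gamma$. For smaller $m$, the gradients of $f$ at $\gamma e_1$ and $\gamma e_2$ are the unit vectors $e_1$ and $e_2$. So $\kappa(f)\ge2/\gamma$, which suffices after reducing $c$.

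The term in $\varepsilon$ is the known bound discussed in Section II. We include the standard martingale argument because $f$ need not be convex. Let $b=\lfloor\lg m\rfloor$ and index $2^b$ of the coordinates by $s\in\{-1,1\}^b$. With independent random signs $\zeta_1,\dots,\zeta_b$, put

$$
Z_s=\frac{2\varepsilon}b\sum_{t=1}^b\zeta_ts_t ,
$$

and set the remaining coordinates to zero. The largest entry of $Z$ is $2\varepsilon$, so $f(Z)\ge\varepsilon$. Each of the $b$ independent mean-zero increments raises the expectation of $f$ by at most $\frac12\kappa(f)(2\varepsilon/b)^2$. Since $f(0)\le0$, we get $\kappa(f)\ge b/(2\varepsilon)$. ∎

**Corollary 1 (Profiles at logarithmic curvature).** *Let $w:(0,1]\to(0,1]$ be such that $w(\Delta)/\Delta$ is nondecreasing. The following are equivalent.*

1. *There are averaging functions $f_m$ on $\mathbb R^m$, $m\ge2$, with profile $w$ on the gaps $\Delta\le1$ and with $\kappa(f_m)=O(\log m)$.*
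2. *$w(\Delta)=O\big(\Delta/\log\log(1/\Delta)\big)$ as $\Delta\to0$.*

*When they hold, the $f_m$ can be taken to be ladder maxima with an error independent of $m$.*

*Proof.* Assume 1. For small $\Delta$, put

$$
m=\lfloor1/\Delta\rfloor,\qquad\mu=w(\Delta)/\Delta,\qquad J=\lfloor(\tfrac12\lg m)^{1/3}\rfloor .
$$

Then $w(\Delta')\ge\mu\Delta'$ for all $\Delta'\in[1/m,1]$. Either $\mu<1/J$, or Theorem 2 applies to $f_m$. In both cases $\mu=O(1/\log\log m)$, which is 2.

Assume 2. There is $B\ge1$ such that $w(\Delta)\le B\Delta/\lg\lg(8/\Delta)$ on $(0,1]$. By Theorem 1, the ladder maxima with $\varepsilon=1/(200B)$ satisfy 1. ∎

**Remark 2 (Weights that are not gradients).** The factor $\log\log m$ arises because the weights must be the derivatives of a robustness. The piecewise linear soft-max of [8] can be written as

$$
\pi(z)=\frac1\gamma\int_0^\gamma\mathrm{Unif}\{i:\ z_i\ge\max_jz_j-t\}\,dt .
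$$

It takes values in $\mathcal S_m$ and gives weight at least $\min\{1,\Delta/\gamma\}$ to every set that leads by $\Delta$. On each linear piece, the Jacobian row of the $i$-th largest entry has $\ell_1$ norm at most $2/(i\gamma)$. So $\pi$ is $2(1+\log m)/\gamma$-Lipschitz from $\ell_\infty$ to $\ell_1$. By Theorem 2, the gradient of any averaging function with this profile has a Lipschitz constant larger by a factor $\Omega(\log\log m)$.

## VI. A Worked Example

Let a robot wait at a constant clearance for $m$ samples, and let one control $u$ add a drift to the wait:

$$
z_i(u)=u\,v_i,\qquad v_i=\frac{2i-m-1}{m-1}\in[-1,1].
$$

Following [1], we give sparsemax and the sound LSE the same error $\varepsilon$. This sets $\gamma=2\varepsilon/(1-1/m)$ and the inverse temperature $\beta=\log m/\varepsilon$.

At $u=0$ their Hessians in $z$ are $\gamma^{-1}(I-\mathbf 1\mathbf 1^\top/m)$ and $(\beta/m)(I-\mathbf 1\mathbf 1^\top/m)$. Since $\sum_iv_i=0$ and $\sum_iv_i^2=m(m+1)/(3(m-1))$, the second derivatives in $u$ are

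$$
\frac{m+1}{6\varepsilon}\quad\text{for sparsemax},\qquad\frac{(m+1)\log m}{3(m-1)\varepsilon}\quad\text{for the LSE}.
$$

Linear growth thus appears with a single control and an ordinary perturbation. For the ladder maximum, the derivative in $u$ is $8\log(m+1)/\varepsilon$-Lipschitz.

Table I evaluates the worst-case bounds for nodes that span 10 s and 80 s at the sampling period of 0.02 s used in [1].

**Table I.** Bounds on $\varepsilon\kappa$ at equal error $\varepsilon$. The entries are computed from $\kappa\le\beta$, Proposition 1 and Theorem 1, and are not measurements.

| operator | $m=500$ | $m=4000$ | horizon-independent weight for $\Delta<\varepsilon$ | exact zeros |
|---|---|---|---|---|
| sound LSE | $\le6.3$ | $\le8.3$ | no | no |
| sparsemax | $\ge249$ | $\ge1999$ | yes | yes |
| ladder | $\le50$ | $\le67$ | yes | yes |

## VII. Conclusion

Horizon-independent allocation does not need the linear curvature of sparsemax. The ladder extrema provide it, together with soundness and exact zeros, at the order of curvature of the LSE. For functions with gradients in the simplex, a weight proportional to the gap costs a further factor of order $\log\log m$. Weakening the weight by a factor $\log\log(1/\Delta)$ removes that cost.

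These results have limits. The allocation bounds hold at one node and do not bound the product of weights along a path of a nested specification. The constants are not optimized. In particular, the weight guaranteed by (6) is much smaller than that of sparsemax at equal error, and the lower bound separates $\log m\log\log m$ from $\log m$ only at horizons far beyond practical ones. The ladder costs more to evaluate than either earlier operator, and we have not tested it in a solver. The sharp constants in Theorem 3 remain open.
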